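# Optimal Linear Filtering for 2-D Systems with Asynchronous Delays and Bit Flips: Stable Nonsingular FM-II Models Need Infinite Order at All but Countably Many Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the minimum-variance linear filter of a two-dimensional system is a recursion of finite order, as the Kalman filter is in one dimension. The plant is a stable, linear, shift-invariant Fornasini–Marchesini model of any order. Its measurements are sent at every site with asynchronous delays, under additive white noise or under binary encoding with probabilistic bit flips. If both state matrices are nonsingular and the measured signal is not zero, the optimal quarter-plane filter is proved to be irrational at all but countably many noise levels, and at every sufficiently high noise level. At these levels, linear recursive filters of any fixed order stay a positive distance from the optimal mean-square error, even with shift-varying gains. The order needed for an excess error $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ at every sufficiently high noise level and $(\log(1/\varepsilon))^{1-o(1)}$ at almost every level. An example shows that exceptional levels occur. Subsequently, nonsingularity is dropped. A stable rational factorization of the determinant of the output spectrum is shown to give an optimal filter of finite order for all delays. For a scalar signal whose spectrum has a nonseparable denominator, the optimal filter is rational at uncountably many noise levels if and only if that spectrum is an all-pass transform of a one-dimensional one.

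## I. Introduction

Two-dimensional (2-D) systems describe images, repetitive processes and discretized partial differential equations, in which a local state propagates along two directions. The second Fornasini–Marchesini (FM-II) model [2] is a standard description of them. Filters for this model usually imitate the Kalman filter: the state is predicted from two neighboring estimates and then corrected by an innovation. In [3], such a filter has been designed under multiplicative noises and degraded measurements. In [1], Chen and Wang have treated event triggering, asynchronous delays and bit flips, choosing the gains to minimize an upper bound on the error covariance. These designs do not tell whether some recursion, perhaps with a larger state, attains the smallest possible error.

That question goes back to the 1970s. In [4], a recursive estimator has been proposed for a scalar image model with separable covariance. In [5], it has been shown to be suboptimal, and in [6] it has been argued that this particular model has no optimal causal filter of finite dimension. Exact filters have been obtained in [7] and [8] by propagating a whole line of estimates, so that the state grows with the image. A recent continuous-parameter treatment is [9]. It is widely expected that finite order is exceptional, but no theorem covering an explicit class of plants of every order appears to be available.

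One obstacle is spectral factorization. Half-plane factors exist [10] but are generally irrational [11], and stable polynomial factors exist only under restrictive conditions [12]. However, a quarter-plane filter can be rational without coming from a spectral factor, so these results do not decide the question. For a scalar first-order plant with one undelayed channel, the filter solves a quadrant equation of the kind studied in [13]. In [14] and [15], the nature of such solutions has been determined for lattice walks with small steps, using an elliptic curve and its two involutions. For larger steps, which correspond to plants of higher order, the known results are partial [16].

Networks add to the difficulty. Bit flips only change the noise level seen by a linear filter. Asynchronous delays, however, make the quadrant equation matrix-valued even when the signal is scalar.

Three questions are therefore addressed. 1) Can a recursion of finite order be optimal? 2) If not, how must its order grow with the required accuracy? 3) Which systems are the exceptions? The contributions, all for stable linear shift-invariant plants and linear filters without event triggering, are as follows.

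*1) For every FM-II model with nonsingular state matrices and a nonzero measured signal, and for arbitrary delays, no filter of finite order is optimal outside a countable set of noise levels (Theorem 1).*

*2) For these models, matching logarithmic bounds on the order are proved at all sufficiently high noise levels, and nearly matching bounds at almost all levels (Theorem 2).*

*3) Without nonsingularity, a delay-independent sufficient condition for finite order is given (Theorem 3), and the exceptional systems are classified for scalar signals with nonseparable denominators (Theorem 4).*

The obstruction behind the first result is geometric. Every factor of the characteristic polynomial has a triangular Newton polygon. The determinant of the output spectrum, in contrast, has an irreducible factor with a centrally symmetric polygon. This factor joins causal poles to anticausal ones, and a rational filter would have to separate them.

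## II. Problem formulation

### A. System description

*Notations:* $\mathcal E$ denotes expectation, $\mathbb D$ the open unit disc, $\mathbb T$ the unit circle, and $\mathbb O=\{\zeta:|\zeta|\ge1\}\cup\{\infty\}$. A polynomial in $z=(z_1,z_2)$ is *stable* if it has no zero in $\overline{\mathbb D}^2$. For $X=\sum_{\alpha\in\mathbb Z^2}X_\alpha z^\alpha$, put
$$X^*=\sum_\alpha\overline{X}_\alpha^{\,\mathrm T}z^{-\alpha},\qquad \Pi X=\sum_{\alpha_1,\alpha_2\ge0}X_\alpha z^\alpha .$$
The operation $*$ extends to rational matrices. Divisibility refers to complex Laurent polynomials, whose units are the monomials. The Newton polygon $\mathcal N(p)$ is the convex hull of the exponents of $p$. *Bounded degree* means that all exponents are bounded in modulus independently of the parameter $t$ introduced below. The letter $c$ denotes positive constants that may change from line to line.

Consider the FM-II model
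$$x(i,j)=A_1x(i-1,j)+A_2x(i,j-1)+B_1w(i-1,j)+B_2w(i,j-1)\tag{1}$$
with $x(i,j)\in\mathbb R^n$, measured through $N+1$ channels:
$$y_{(s)}(i,j)=C_{(s)}x(i-\imath_s,j-\jmath_s)+v_{(s)}(i,j),\qquad 0\le s\le N.\tag{2}$$
The delays $\imath_s,\jmath_s\ge0$ are arbitrary integers and need not be ordered. Stack the channels into $y,v\in\mathbb R^m$ and $C\in\mathbb R^{m\times n}$. With $z_1,z_2$ standing for the two backward shifts, define
$$A=z_1A_1+z_2A_2,\qquad B=z_1B_1+z_2B_2,\qquad a=\det(I-A),$$
$$\Phi=(I-A)^{-1}B,\qquad G=C\Phi,\qquad D=\operatorname{diag}_s\{z_1^{\imath_s}z_2^{\jmath_s}I\}.$$

**Assumption 1.** The polynomial $a$ is stable, and $x$ is the stationary solution of (1) on $\mathbb Z^2$. The noises $w$ and $v$ are zero-mean, white and mutually uncorrelated, with covariances $I$ and $R_0+t^{-1}R_1$. Here $t>0$, and $R_0\ge0$, $R_1>0$ are block diagonal with one block per channel.

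**Assumption 2.** The matrices $A_1$ and $A_2$ are nonsingular, and $G\not\equiv0$.

Assumption 1 is in force throughout. Assumption 2 is used only where stated. Small $t$ means a high noise level. After multiplying $y$ by $R_1^{-1/2}$, one may take $R_1=I$. The spectral density of $y$ is then $t^{-1}f$, where
$$f=I+tS,\qquad S=D(GG^*+R_0)D^*.\tag{3}$$

### B. Encoding-decoding schemes

The choice $R_0=0$ gives the classical problem with additive noise. The binary scheme of [1] also fits Assumption 1.

Suppose that $w$ and the sensor noises of the different channels are mutually independent, zero-mean, bounded i.i.d. fields. Each component measured in channel $s$ then lies in some interval $[-Z_s,Z_s]$. It is rounded at random, without bias, to one of its two neighbors in the grid of $2^{L_s}$ points with spacing $\Delta_s=2Z_s/(2^{L_s}-1)$. The binary digits of the grid index are sent, and each is flipped with probability $\varrho\in(0,1/2)$. Independent randomness is used for all roundings and flips. The receiver reads off the corresponding grid point. The moment calculation below is that of [1].

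**Lemma 1.** *The decoded values divided by $1-2\varrho$ satisfy (2) and Assumption 1, with $R_0$ independent of $\varrho$ and, before normalization,*
$$t=\frac{(1-2\varrho)^2}{\varrho(1-\varrho)},\qquad R_1=\operatorname{diag}_s\Big\{\tfrac13\Delta_s^2(4^{L_s}-1)I\Big\}.$$

*Proof:* The grid point with digits $b_l$ equals $\Delta_s\sum_{l=1}^{L_s}2^{l-1}(b_l-\frac12)$, and a flip changes the sign of $b_l-\frac12$. Given the digits, the channel therefore multiplies the mean by $1-2\varrho$ and produces the variance $\varrho(1-\varrho)\Delta_s^2(4^{L_s}-1)/3$.

Given the plant and sensor noises, the errors of the rescaled values have zero mean and are independent across sites and components. Hence they are white and uncorrelated with those noises. The sensor covariance and the rounding variances, which are constant by stationarity, make up $R_0$. ∎

Thus $\varrho\mapsto t$ is a diffeomorphism of $(0,1/2)$ onto $(0,\infty)$, and small $t$ means that $\varrho$ is close to $1/2$.

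### C. Recursive filters and the optimal filter

The *optimal filter* is the orthogonal projection of $x(i,j)$ on the closed linear span of the components of $y(i',j')$ with $i'\le i$, $j'\le j$. Since $f$ is bounded and $f\ge I$, it has the form
$$\hat x_*(i,j)=\sum_{\alpha_1,\alpha_2\ge0}H_\alpha\,y(i-\alpha_1,j-\alpha_2)$$
with square-summable coefficients. Its transfer function is $H=\sum H_\alpha z^\alpha$, and its mean-square error is denoted by $\mathcal J_*$. For Gaussian noises, $\hat x_*$ is the conditional mean.

A *recursive filter of order $k$* on the horizon $1\le i,j\le\wp$ is
$$\begin{aligned}\xi(i,j)&=F_1(i,j)\xi(i-1,j)+F_2(i,j)\xi(i,j-1)+K(i,j)y(i,j),\\ \hat x(i,j)&=J(i,j)\xi(i,j),\end{aligned}\tag{4}$$
where $\xi\in\mathbb R^k$ vanishes on the axes. The matrices are arbitrary and may depend on the site, on $t$ and on $\wp$. The least excess error at order $k$ is
$$\varepsilon_k(t)=\liminf_{\wp\to\infty}\ \inf_{(4)}\ \frac1{\wp^2}\sum_{i,j=1}^{\wp}\Big(\mathcal E\|x(i,j)-\hat x(i,j)\|^2-\mathcal J_*\Big).$$
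It is nonnegative and nonincreasing in $k$.

**Remark 1.** The class (4) contains linear predictor-corrector filters with any finite number of delay buffers and intermediate estimates. If $H$ is rational, then $H=J(I-z_1F_1-z_2F_2)^{-1}K$ for some constant matrices [2]. This recursion computes the convolution with $H$ restricted to the data in the horizon, so $\varepsilon_k=0$ for some $k$.

## III. Preliminaries

### A. The optimal filter and its edge functions

**Lemma 2.** *The function $H$ is the unique square-summable solution of*
$$H=\Pi H,\qquad \Pi[Hf-t\Phi G^*D^*]=0.\tag{5}$$
*Its coefficients extend holomorphically to $\operatorname{Re}t>0$. For every $t_1>0$ there are $c,\mu>0$ such that*
$$\|H_\alpha\|\le c|t|e^{-\mu(\alpha_1+\alpha_2)}\qquad(\operatorname{Re}t>0,\ |t|\le t_1).\tag{6}$$

*Proof:* Equation (5) is the orthogonality principle. The operator $\mathcal TX=\Pi[XS]$ is bounded and positive semidefinite on square-summable arrays supported in the quadrant. Hence
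$$H=t(I+t\mathcal T)^{-1}\Pi[\Phi G^*D^*],$$
and the inverse is holomorphic with norm at most one for $\operatorname{Re}t>0$.

The decay follows from the Combes–Thomas argument [17]. Let $\Lambda$ multiply $X_\alpha$ by $\exp(\mu\min\{\alpha_1+\alpha_2,r\})$. The coefficients of $S$ and $\Phi G^*D^*$ decay exponentially. For small $\mu$, uniformly in $r$,
$$\|\Lambda\mathcal T\Lambda^{-1}-\mathcal T\|\le\sum_\alpha\|S_\alpha\|\big(e^{\mu(|\alpha_1|+|\alpha_2|)}-1\big)\le\frac1{2t_1}.$$
It follows that $\|\Lambda H\|\le2|t|\,\|\Lambda\Pi[\Phi G^*D^*]\|\le c|t|$. Let $r\to\infty$. ∎

The next lemma reduces $H$ to finitely many functions of one variable, as in the kernel method [13]. Put
$$M=n+\max_s\max\{\imath_s,\jmath_s\},\qquad W=aa^*f,\qquad \Psi=t(a\Phi)(aG)^*D^*.$$
Both $W$ and $\Psi$ are Laurent polynomials with exponents in $[-M,M]^2$.

Let $\mathsf H_2(z_2)$ be the row vector listing all entries of the coefficients of $z_1^0,\dots,z_1^{M-1}$ in $H$. Define $\mathsf H_1(z_1)$ by exchanging the variables. These two vectors are called the *strips* of $H$.

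**Lemma 3.** *One has $HW=\Psi+aU$, where*
$$U=U_0+\sum_{l=1}^Mz_1^{-l}g_l(z_2)+\sum_{l=1}^Mz_2^{-l}h_l(z_1).\tag{7}$$
*Here $U_0$ has exponents in $[-M,-1]^2$, and $g_l,h_l$ are holomorphic near $\overline{\mathbb D}$. Each entry $g$ of a matrix $g_l$ satisfies*
$$r_0g=\mathsf H_2r_1+r_2,\tag{8}$$
*where $r_0\ne0$ and $r_2$ are polynomials in $z_2$, $r_1$ is a polynomial column, and all have bounded degree. The same holds for $h_l$ and $\mathsf H_1$.*

*Proof:* Define $U=a^*(Hf-t\Phi G^*D^*)=(HW-\Psi)/a$. Since $a^*$ has only nonpositive exponents, the first expression and (5) give $\Pi U=0$. The second shows that all exponents of $U$ are at least $-M$. Together with (6), this proves (7).

Now expand $W/a$ and $\Psi/a$ in powers of $z_1$. The coefficients of $z_1^{-M},\dots,z_1^{-1}$ are rational in $z_2$ and have bounded degree. Comparing the coefficients of $z_1^{-l}$ in $U=(HW-\Psi)/a$ and clearing denominators gives (8). ∎

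The entries of $g_l$ and $h_l$ are called the *edge functions*. If they are all rational, so is $H=(\Psi+aU)W^{-1}$. An edge function is *branched* if its analytic continuations along two paths from $0$ to a common point give different germs. Allowing meromorphic continuation on the sphere does not change this notion, because the paths can be moved off the poles and off $\infty$.

### B. Factors of the output spectrum

Four standard facts will be used.

- **(P1)** $\mathcal N(pq)=\mathcal N(p)+\mathcal N(q)$. This is Ostrowski's theorem; see [18].
- **(P2)** Suppose that $p_t\mid q_t$, both have bounded degree, $p_t\to p\ne0$ and $q_t\to q$. Then the quotients are bounded and $p\mid q$. Indeed, compactness gives $\|pr\|\ge c\|p\|\|r\|$ in bounded degree.
- **(P3)** A rational function holomorphic near $\overline{\mathbb D}^2$ has a stable reduced denominator. Otherwise its numerator and denominator would share infinitely many zeros.
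- **(P4)** If $q$ is stable and nonconstant, then $q^*$ has a zero in $(\mathbb D\setminus\{0\})^2$. Indeed, if $q$ involves $z_2$, take a generic $z_1$ of modulus slightly above one. The roots of $q(z_1,\cdot)$ then have modulus above one. The other case is symmetric.

By a Schur complement,
$$\nu_t:=aa^*\det f=\det\begin{bmatrix}I-A&-BB^*&0\\0&I-A^*&-C^{\mathrm T}\\tC&0&I+tR_0\end{bmatrix}.$$
Thus $\nu_t$ is a Laurent polynomial in $z$ and a polynomial in $t$, with $\nu_0=aa^*$. It does not depend on the delays. Let $\mathsf T$ be the triangle with vertices $(0,0),(1,0),(0,1)$.

**Lemma 4.** *Let Assumption 2 hold.*

*1) The polygon $\mathcal N(\nu_t)$ lies in the hexagon $n\mathsf T+(-n\mathsf T)=\mathcal N(aa^*)$.*

*2) Every sequence $t\downarrow0$ has a subsequence along which $\nu_t$ has an irreducible factor $\pi_t$, of bounded degree, converging to a monomial times $a_+a_-^*$. Here $a_+$ and $a_-$ are nonconstant polynomial divisors of $a$.*

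*Proof:* **Step 1: The polygons.** The polynomial $a$ has total degree $n$ and constant term one. Its coefficients at $z_1^n$ and $z_2^n$ are $\pm\det A_1$ and $\pm\det A_2$. Hence every polynomial divisor of $a$ of total degree $l$ has polygon $l\mathsf T$.

The matrices $G$ and $G^*$ stay bounded as $z_1\to\infty$ with $z_2$ fixed and generic, since $A_1$ is nonsingular. The same holds with the variables exchanged. Along a generic ray $\lambda z$ with $\lambda\to\infty$, $G$ stays bounded and $G^*\to G(0)^{\mathrm T}=0$.

In all three limits $\det f$ is bounded. Therefore the exponents of $\nu_t$ satisfy $\alpha_1\le n$, $\alpha_2\le n$ and $\alpha_1+\alpha_2\le n$. Together with $\nu_t^*=\nu_t$, this proves 1). The limit along rays also shows that $\operatorname{tr}GG^*$ is not constant, because it tends to zero there and is positive somewhere on $\mathbb T^2$.

**Step 2: A symmetric factor.** Factor $\det(I+tS)$ into irreducible polynomials in $t$ over the field $\mathbb C(z)$, each with constant term one. Since $\operatorname{tr}S$ is not constant, some factor $\varphi$ depends on $z$.

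For $z\in\mathbb T^2$ the matrix $S$ is Hermitian, so all roots in $t$ are real. The coefficients of $\varphi$ are therefore real at generic points of $\mathbb T^2$, and so they are fixed by $*$.

Clear denominators in $\varphi$ to obtain a polynomial $\pi$ in $t$ whose Laurent polynomial coefficients have no common factor. By Gauss's lemma, $\pi$ is irreducible and divides $\nu_t$. Applying $*$ to its coefficients gives another primitive multiple of $\varphi$, which must be a monomial times $\pi$. Hence the polygon of $\pi$ in the variables $z$ is centrally symmetric. It is not a point, because $\varphi$ depends on $z$.

**Step 3: Specialization.** By Gauss's lemma again, $\pi$ is irreducible as a Laurent polynomial in $z$ over $\mathbb C(t)$. Its irreducible factors over the algebraic closure of $\mathbb C(t)$ are Galois conjugates, up to units. They therefore have the same polygon $\mathcal P$, up to translation. By (P1), $\mathcal P$ is centrally symmetric and is not a point.

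The Bertini–Noether theorem [19] states that an absolutely irreducible polynomial over a finite extension of $\mathbb C(t)$ stays irreducible under all but finitely many specializations. Thus, for all but finitely many $t$, $\nu_t$ has an irreducible factor $\pi_t$ with polygon $\mathcal P$.

**Step 4: The limit.** Write $\nu_t=\pi_t\chi_t$ with $\|\pi_t\|=1$. By (P2), pass to a subsequence along which $\mathcal N(\chi_t)$ is constant, $\pi_t\to\pi_0$ and $\chi_t\to\chi_0$. Then $\pi_0\chi_0=aa^*$, and
$$\mathcal N(aa^*)=\mathcal N(\pi_0)+\mathcal N(\chi_0)\subseteq\mathcal P+\mathcal N(\chi_t)\subseteq\mathcal N(aa^*).$$
Since $\mathcal N(\pi_0)\subseteq\mathcal P$, $\mathcal N(\chi_0)\subseteq\mathcal N(\chi_t)$ and support functions add, $\mathcal N(\pi_0)=\mathcal P$.

By unique factorization, $\pi_0$ is a monomial times $a_+a_-^*$, where $a_\pm$ divide $a$ and have total degrees $l_\pm$. So $\mathcal P$ is a translate of $l_+\mathsf T+(-l_-\mathsf T)$. Its faces with outer normals $\pm(1,1)$ have lattice lengths $l_\pm$. Central symmetry gives $l_+=l_-$, and this number is positive because $\mathcal P$ is not a point. ∎

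**Lemma 5.** *Suppose that all edge functions are rational, of bounded degree, along a sequence $t\downarrow0$. Then, along a subsequence,*
$$\nu_t\mid q_tP_t,\qquad P_t\to(a^*)^m\,b_1(z_1)b_2(z_2),\tag{9}$$
*where $q_t$ is stable, $P_t$ is a Laurent polynomial of bounded degree, and $b_1,b_2$ are nonzero polynomials.*

*Proof:* Multiply $Hf=t\Phi G^*D^*+U/a^*$ by $C$ on the left and by $D$ on the right. By (3), the result can be rearranged as
$$(I-CHD)\big(I+t(GG^*+R_0)\big)=I+tR_0-CUD/a^*.\tag{10}$$
Let $b_{1,t}(z_1)$ and $b_{2,t}(z_2)$ be the $m$th powers of the least common denominators of the $h_l$ and of the $g_l$, scaled to norm one. Along a subsequence they converge to nonzero polynomials $b_1,b_2$. Then
$$P_t=(a^*)^mb_{1,t}b_{2,t}\det(I+tR_0-CUD/a^*)$$
is a Laurent polynomial of bounded degree. By (6), $U\to0$ uniformly on $\mathbb T^2$, so $P_t$ has the stated limit.

Since $H$ is rational, (6) and (P3) give $\det(I-CHD)=p_t/\tilde q_t$ with $\tilde q_t$ stable. Taking determinants in (10) yields
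$$p_t\,\nu_t\,(a^*)^{m-1}b_{1,t}b_{2,t}=a\tilde q_tP_t.$$
Set $q_t=a\tilde q_t$. ∎

### C. Continuation of the edge functions

Continuation along the zero set of the kernel is Malyshev's method for scalar equations with small steps [13]. A matrix version for arbitrary order is needed here. Put
$$\widehat W=(z_1z_2)^MW,\qquad \delta=\det\widehat W=(z_1z_2)^{mM}(aa^*)^{m-1}\nu_t.$$
For $z_2$ near $\mathbb T$, let $p(z_2)$ be the monic polynomial in $z_1$ whose roots, with multiplicity, are the roots of $\delta(\cdot,z_2)$ in $\mathbb D$. Since $\delta\ne0$ on $\mathbb T^2$, its degree is constant and its coefficients are holomorphic in $z_2$. Let $\mathcal S$ be the open set of monic polynomials of that degree with all roots in $\mathbb D$.

**Lemma 6.** *For each entry $g$ of a matrix $g_l$, and for $z_2$ near $\mathbb T$,*
$$\ell(z_2,p(z_2))\,g(z_2)=\phi(z_2,p(z_2)),\qquad \ell(z_2,p(z_2))\not\equiv0.\tag{11}$$
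*Here $\ell$ is a polynomial of bounded degree in $z_2$ and the coefficients of $p$. The function $\phi$ is a polynomial of bounded degree in $z_2$, with coefficients holomorphic on $\mathcal S$. The symmetric statement holds for the $h_l$.*

*Proof:* Fix $z_2\in\mathbb T$. In (7), keep $U_0$ and the $h_l$, and regard the values $\mathbf g=(g_1,\dots,g_M)$ as unknown matrices. The true values make $(\Psi+aU)W^{-1}$ holomorphic in $z_1$ on $\overline{\mathbb D}$.

No other values do so. Indeed, the difference of two solutions, divided by $a$, gives a holomorphic $X$ with $XW=\sum_{l\ge1}z_1^{-l}\gamma_l$. The mean of $\operatorname{tr}(XW\overline X^{\mathrm T})$ over $z_1\in\mathbb T$ is then zero. Since $W>0$ there, $X=0$.

Holomorphy is equivalent to the vanishing of the remainder of
$$Y=(z_1z_2)^M(\Psi+aU)\operatorname{adj}\widehat W$$
on division by $p(z_2)$. For any $p\in\mathcal S$, the remainder is given by Hermite's formula
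$$\frac1{2\pi\mathrm i}\oint_{\mathbb T}\frac{Y(\zeta)}{p(\zeta)}\,\frac{p(\zeta)-p(z_1)}{\zeta-z_1}\,d\zeta .$$
It is holomorphic in $p$, and it is polynomial in the coefficients of $p$ when $Y$ is a polynomial.

Now $Y$ is affine in $\mathbf g$ and is a polynomial of bounded degree in $z_2$. The coefficients of $\mathbf g$ in $Y$ are polynomials of bounded degree in $z$. The condition is therefore a finite linear system
$$\mathsf L(z_2,p)\,\mathbf g=\mathsf b(z_2,p),$$
where $\mathsf L$ has entries of the type claimed for $\ell$, and $\mathsf b$ has entries of the type claimed for $\phi$. By uniqueness, $\mathsf L(1,p(1))$ has full column rank. Choose a maximal minor $\ell$ that is nonzero there. Cramer's rule gives (11) on $\mathbb T$, and hence near $\mathbb T$. ∎

**Lemma 7.** *Let Assumption 2 hold. For every sufficiently small $t>0$, either some edge function is branched, or all edge functions are rational of bounded degree.*

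*Proof:* By symmetry, it suffices to treat an entry $g$ of some $g_l$ that is not branched.

**Step 1: The roots of $p$ stay inside the disc.** There is $\rho<1$ such that, for all $z_2\in\mathbb O$, the polynomial $z_1^na^*$ has degree $n$ in $z_1$ and all its roots lie in $|z_1|\le\rho$. By Lemma 4,
$$\psi_t=z_1^nz_2^{-n}\nu_t$$
is a polynomial in $z_1$ and $1/z_2$, and $\psi_0=(z_2^{-n}a)(z_1^na^*)$. Near $\mathbb T$, $p(z_2)$ is the product of a power of $z_1$, the monic multiple of $(z_1^na^*)^{m-1}$, and the factor of $\psi_t$ with roots in $\mathbb D$. Only the last factor needs to be continued.

The two factors of $\psi_0$ have no common root when $z_2\in\mathbb T$. Nor do they when $z_2=\infty$, where $z_2^{-n}a=\pm\det A_2$. Taking their resultant shows that they have a common root for only finitely many points $z_2=\zeta\in\mathbb O$.

For each such $\zeta$, choose $\rho_\zeta\in(\rho,1)$ and a small closed disc $V_\zeta$ about $\zeta$ such that $\psi_0\ne0$ on $\{|z_1|=\rho_\zeta\}\times V_\zeta$. This is possible because $a(\cdot,\zeta)$ has degree $n$. Take the discs pairwise disjoint and disjoint from $\mathbb T$.

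Let $\mathbb O'$ be $\mathbb O$ with the interiors of these discs removed. On the compact set $\mathbb O'$, the roots of the two factors of $\psi_0$ are uniformly separated. By Rouché's theorem, for small $t$ exactly $n$ roots of $\psi_t$ lie close to the roots of $z_1^na^*$. They continue $p(z_2)$ holomorphically to $\mathbb O'$.

For small $t$, no root of $\psi_t$ meets $|z_1|=\rho_\zeta$ while $z_2\in V_\zeta$. So $p(z_2)$ continues further along every path in $V_\zeta$ that avoids the finitely many branch points of the roots. In all these continuations, $p$ stays in a compact subset of $\mathcal S$.

By (11), $g$ continues meromorphically along the same paths. Since it is not branched, it is a single-valued meromorphic function on the sphere with finitely many points removed.

**Step 2: The degree.** Put $\lambda(z_2)=\ell(z_2,p(z_2))$. Form the product of $X-\ell(z_2,\tilde p)$ over all monic $\tilde p$ obtained by selecting $\deg p$ of the roots of $\delta(\cdot,z_2)$. It vanishes at $X=\lambda$. Its coefficients are symmetric in the roots, so they are rational in $z_2$ and have bounded degree.

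Since $\lambda\not\equiv0$, one may clear denominators and divide by a power of $X$ to obtain
$$\sum_{l\ge0}e_l(z_2)\lambda^l=0,\qquad e_0\not\equiv0,$$
with boundedly many polynomials $e_l$ of bounded degree. This relation persists under continuation. By (11),
$$e_0g=-\phi(z_2,p(z_2))\sum_{l\ge1}e_l\lambda^{l-1}.$$
The right side is $O(|z_2|^\kappa)$ on $|z_2|\ge1$, with $\kappa$ independent of $t$, and the left side is holomorphic near $\overline{\mathbb D}$. All finite singularities of $e_0g$ are therefore removable. By Liouville's theorem, $e_0g$ is a polynomial of degree at most $\kappa$. ∎

### D. Hankel determinants

For either strip, write $\mathsf H(\zeta)=\sum_{l\ge0}\mathsf h_l\zeta^l$ and define
$$\Gamma_r=[\mathsf h_{l+l'}]_{1\le l\le r,\ l'\ge0},\qquad \mathsf D_r(t)=\det(\Gamma_r\Gamma_r^{\mathrm T}).$$
The matrix $\Gamma_r$ has $r$ rows. By (6), $\mathsf D_r$ is holomorphic for $\operatorname{Re}t>0$. On bounded parts of that half-plane, $\|\Gamma_r\|\le c$ and $|\mathsf D_r|\le c^r$ for all $r$.

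Identify $q\in\mathbb R^r$ with the polynomial $\sum_{l=1}^rq_l\zeta^{r-l}$. Then $q^{\mathrm T}\Gamma_r$ lists the coefficients of $q\mathsf H$ of degree at least $r$. This gives Kronecker's criterion: for $t>0$, $\mathsf D_r(t)=0$ if and only if $\mathsf H$ is a polynomial vector of degree below $r$ divided by a polynomial of degree below $r$.

**Lemma 8.** *Fix $t>0$. For either strip, all $k\ge1$ and $r=2nMk$,*
$$\varepsilon_k(t)\ge c\,r^{-1}\,\mathsf D_r(t)^{2/r}.$$

*Proof:* Consider $\mathsf H_2$ and any filter (4). By orthogonality, the excess error at a site equals $\mathcal E\|\hat x-\hat x_*\|^2$. Since $f\ge I$, this is at least $t^{-1}$ times the sum of the squared differences between the coefficients of the two estimates.

Take the outputs at $(i,j+1),\dots,(i,j+r)$, and the inputs $y(i-l,j-l')$ with $0\le l<M$ and $l'\ge0$. Arrange the corresponding coefficients with one row per output site. For the optimal filter, the resulting matrix is $\Gamma_r$.

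In (4), these inputs reach these outputs only through the states $\xi(i-l,j)$, $0\le l<M$. Each of the $n$ output components therefore contributes a block of rank at most $Mk$, and the whole matrix has rank at most $r/2$.

Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $\Gamma_r$. The total excess error at the $r$ sites is then at least $t^{-1}\sigma_{r/2+1}^2$. Disjoint segments of this kind cover all but a vanishing fraction of the horizon, so $\varepsilon_k\ge\sigma_{r/2+1}^2/(tr)$. Finally, $\mathsf D_r=\prod_l\sigma_l^2\le c^r\sigma_{r/2+1}^r$. ∎

The next lemma is a quantitative form of Gonchar's principle that very fast rational approximation forces single-valuedness [20].

**Lemma 9.** *Fix $t>0$. If an edge function is branched, then the corresponding strip satisfies $\mathsf D_r(t)\ge e^{-cr^2}$ for all $r\ge1$.*

*Proof:* Let $g$ be the branched function. Choose a unit vector $q$ with $\|q^{\mathrm T}\Gamma_r\|=\sigma_r$. Then $q\mathsf H=P+e$, where $P$ is a polynomial vector of degree below $r$ with coefficient norm at most $c$, and $e$ has coefficient norm $\sigma_r$. By (8),
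$$\chi:=qr_0g-Pr_1-qr_2=er_1.$$
Hence $|\chi|\le c\sigma_r$ on the disc of radius $1/2$ about $0$.

Cover the two continuation paths by fixed finite chains of discs on which $g$ is holomorphic and bounded. Along them, $|\chi|\le c^r$. Repeated use of the three-circles theorem bounds both continuations of $\chi$ by $c^r\sigma_r^\vartheta$ on a fixed disc about the common endpoint. Here $\vartheta>0$ is independent of $r$.

The difference of these continuations is $qr_0(g^{(1)}-g^{(2)})$, where $g^{(1)}\ne g^{(2)}$ are the two germs. Choose a smaller fixed disc on which $r_0(g^{(1)}-g^{(2)})$ is bounded away from zero. On that disc, $|q|\le c^r\sigma_r^\vartheta$. Since $\deg q<r$, Cauchy's estimates give $1=\|q\|\le c^r\sigma_r^\vartheta$. Thus $\sigma_r\ge e^{-cr}$, and $\mathsf D_r\ge\sigma_r^{2r}$. ∎

## IV. Main results

### A. Nonexistence of an optimal filter of finite order

**Theorem 1.** *Let Assumptions 1 and 2 hold, with arbitrary delays. There are $t_0>0$ and an at most countable set $\Sigma\subset[t_0,\infty)$ with the following properties.*

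*1) For every $t\in(0,t_0)$, some edge function is branched.*

*2) For every $t\in(0,\infty)\setminus\Sigma$, the optimal filter $H$ is not rational, and $\varepsilon_k(t)>0$ for every $k$.*

*Proof:* Suppose that no edge function is branched along some sequence $t\downarrow0$. By Lemma 7, the edge functions are eventually rational of bounded degree. Pass to a subsequence along which Lemmas 4 and 5 both apply. The irreducible factor $\pi_t$ then divides $q_t$ or $P_t$. Along a further subsequence, the same alternative always holds.

If $\pi_t\mid q_t$, then $\pi_t$ has no zero in $(\mathbb D\setminus\{0\})^2$. By Hurwitz's theorem, neither has its nonzero limit. This contradicts (P4), because the limit is divisible by $a_-^*$.

If $\pi_t\mid P_t$, then (P2) and (9) give $a_+\mid(a^*)^mb_1b_2$. An irreducible factor of $a_+$ has polygon $l\mathsf T$ with $l\ge1$. But the polygon of every irreducible factor of $(a^*)^mb_1b_2$ is a segment or a translate of some $-l'\mathsf T$. This contradiction proves 1).

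Now fix $t_*\in(0,t_0)$. By Lemma 9, one strip has $\mathsf D_r(t_*)>0$ for all $r$. Each of these holomorphic functions $\mathsf D_r$ therefore has at most countably many zeros. Let $\Sigma$ consist of all their zeros in $[t_0,\infty)$.

For every positive $t\notin\Sigma$, some strip has $\mathsf D_r(t)>0$ for all $r$. For $t\ge t_0$ this holds by the definition of $\Sigma$, and for $t<t_0$ it holds by 1) and Lemma 9. By Kronecker's criterion that strip is not rational, so neither is $H$. Lemma 8 gives $\varepsilon_k(t)>0$. ∎

**Remark 2.** No minimality, controllability or observability is assumed. By Lemma 1, the conclusion holds for all but countably many flip probabilities, and for all flip probabilities sufficiently close to $1/2$.

**Remark 3.** The exceptional set cannot be omitted. Take one undelayed scalar channel with
$$A_1=A_2=\tfrac13,\qquad B_1=\tfrac{20}{21},\qquad B_2=-\tfrac1{21},\qquad C=1,\qquad R_0=0,$$
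and put $u=(z_1+z_2)/3$. Both assumptions hold. At $t=29/20$, expansion gives
$$\nu_t=\tfrac{49}{20}\big(1-\tfrac{20}{49}u\big)\big(1-\tfrac{20}{49}u^*\big).$$
For $H=\frac{29}{49}(1-\frac{20}{49}u)^{-1}$ one finds $Hf-tGG^*=1-(1-\frac{20}{49}u^*)/(1-u^*)$, so (5) holds. The usual first-order predictor-corrector with gain $29/49$ is thus exactly optimal at this noise level.

### B. Filter order versus accuracy

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $t_0$ be as in Theorem 1. The following bounds hold with positive constants that depend on the system and on $t$, but not on $k$.*

*1) For every $t>0$, $\varepsilon_k\le c_1e^{-c_2k}$ for all $k\ge1$.*

*2) For every $t\in(0,t_0)$, $\varepsilon_k\ge e^{-c_3k}$ for all $k\ge1$.*

*3) For almost every $t>0$, $\varepsilon_k\ge e^{-c_3k}$ for infinitely many $k$, and $\varepsilon_k\ge e^{-c_3k\log^2k}$ for all $k\ge2$.*

*Hence the least $k$ with $\varepsilon_k\le\varepsilon$ is $\Theta(\log(1/\varepsilon))$ for every $t<t_0$, and is $(\log(1/\varepsilon))^{1-o(1)}$ for almost every $t$, as $\varepsilon\downarrow0$.*

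*Proof:* 1) Truncate $H$ to $0\le\alpha_1,\alpha_2<r$. By (6), the resulting excess error is at most $ce^{-\mu r}$. The truncation has the realization
$$\eta_0(i,j)=y(i,j),\qquad \eta_l(i,j)=\eta_{l-1}(i-1,j)\quad(1\le l<r),$$
$$\zeta_{l'}(i,j)=\sum_{l<r}H_{(l,l')}\eta_l(i,j)+\zeta_{l'+1}(i,j-1)\quad(0\le l'<r),$$
with $\zeta_r=0$ and output $\zeta_0$. This is a filter (4) of order $(m+n)r$. The zero boundary values affect only a vanishing fraction of the sites, where the error stays bounded. Take $r=\lfloor k/(m+n)\rfloor$.

2) Combine Theorem 1 with Lemmas 8 and 9.

3) Fix $t_*\in(0,t_0)$ and a strip to which Lemma 9 applies at $t_*$. For $r=2nMk$, the function
$$u_k(t)=r^{-2}\log|\mathsf D_r(t)|$$
is subharmonic on $\operatorname{Re}t>0$. Let $\mathcal I=[t_0,t_1]$ with $t_1>t_0$ arbitrary. Choose an open disc $\Omega$ containing $t_*$ and $\mathcal I$, with closure in that half-plane. Uniformly in $k$, one has $u_k\le c$ on $\overline\Omega$ and $u_k(t_*)\ge-c$.

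Let $\omega$ be the harmonic measure of $\Omega\setminus\mathcal I$ at $t_*$. Subharmonicity gives
$$\int_{\mathcal I}(c-u_k)\,d\omega\le2c.$$
On the slit $\mathcal I$, the measure $\omega$ has a positive density with respect to length. Fatou's lemma and monotone convergence therefore show that, for almost every $t\in\mathcal I$,
$$\liminf_{k\to\infty}\big(c-u_k(t)\big)<\infty,\qquad \sum_{l\ge1}l^{-2}\big(c-u_{2^l}(t)\big)<\infty.$$
Lemma 8 reads $\varepsilon_k\ge cr^{-1}e^{2ru_k(t)}$. The first relation now gives the bound for infinitely many $k$. The second gives the other bound for $k=2^l$, and monotonicity of $\varepsilon_k$ extends it to all $k\ge2$. ∎

**Remark 4.** For $t<t_0$, a plain finite window is thus optimal in order, up to a constant factor. Neither feedback nor shift-varying gains can improve on the logarithmic law.

### C. Systems that admit an optimal filter of finite order

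Assumption 2 is now dropped. The usual construction of a causal filter factors the matrix $f$. The next result requires only a factorization of its determinant, which does not depend on the delays.

**Theorem 3.** *Let Assumption 1 hold, and fix $t>0$. If $\det f=dd^*$, where $d$ is a quotient of stable polynomials, then $H$ is rational for every choice of the delays.*

*Proof:* The polynomial $\delta$ divides $qq^*$ for some stable $q$. Hence $\delta=z_1^{l_1}z_2^{l_2}q_+q_-^*$ with $q_\pm$ stable. For $z_2\in\mathbb T$, the factor $q_+$ has no root in $\overline{\mathbb D}$, so $p(z_2)$ is the monic multiple of $z_1^{l_1}q_-^*$.

Since $q_-^*$ has no zero on $\mathbb O^2$, this formula extends $p(z_2)$ holomorphically to $\mathbb O$ with values in $\mathcal S$. By (11), every $g_l$ is meromorphic on the sphere, and hence rational. The same holds for the $h_l$. Lemma 3 completes the proof. ∎

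An *all-pass function* is a quotient $\theta$ of a complex polynomial by a stable one, with $|\theta|=1$ on $\mathbb T^2$. Substituting such functions into transfer functions is a classical way of designing 2-D filters [21]. For scalar signals with nonseparable denominators, this construction accounts for all the exceptions.

**Theorem 4.** *Let Assumption 1 hold. Suppose that all channels measure multiples of one scalar signal, that is, $G=\gamma G_0$ with a constant vector $\gamma\ne0$ and a row $G_0$. Suppose also that the reduced denominator of $S_0=G_0G_0^*$ has an irreducible factor involving both variables. For any delays, the following are equivalent.*

*a) $H$ is rational for uncountably many $t>0$.*

*b) $H$ is rational for every $t>0$.*

*c) $S_0=F(\theta)$ for an all-pass function $\theta$ and a rational function $F$ of one variable.*

*Proof:* One has
$$\det f=\det(I+tR_0)\,(1+\tau S_0),\qquad \tau=t\gamma^{\mathrm T}(I+tR_0)^{-1}\gamma,$$
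where $\tau$ increases strictly from zero with $t$. Clearly b) implies a).

**c) implies b).** Since $\theta$ is not constant, some slice $\lambda\mapsto\theta(\lambda z)$ with $z\in\mathbb T^2$ is a nonconstant Blaschke product. Hence $\theta(\mathbb T^2)=\mathbb T$, and $F$ is finite and nonnegative on $\mathbb T$.

The Fejér–Riesz theorem gives $1+\tau F=|F_+|^2$ on $\mathbb T$, with $F_+$ rational and free of zeros and poles in $\overline{\mathbb D}$. As $|\theta|\le1$ on $\overline{\mathbb D}^2$, (P3) shows that $F_+(\theta)$ is a quotient of stable polynomials. Theorem 3 applies.

**a) implies c).** For some $r$, the determinants $\mathsf D_r$ of both strips vanish at uncountably many $t$, and hence identically. By Kronecker's criterion and (8), the edge functions are rational of bounded degree for all $t>0$. So Lemma 5 applies.

Write $S_0=n_0/d_0$ with coprime polynomials. Then $d_0\mid aa^*$ and $(d_0+\tau n_0)\mid\nu_t$. Since $S_0^*=S_0$, the hypothesis provides an irreducible factor $a_+$ of both $d_0$ and $a$ that involves both variables.

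Suppose that $d_0+\tau n_0$ were coprime to $q_t$ for infinitely many terms of the sequence in (9). It would then divide $P_t$, and (P2) would give $a_+\mid(a^*)^mb_1b_2$. This is impossible, because $a_+$ involves both variables and, by (P4), cannot divide $a^*$. Hence $d_0+\tau n_0$ has a nonconstant stable factor for infinitely many $\tau$.

The theorems of Lüroth and Bertini–Krull (see [22], [23]) state the following. The algebraic closure of $\mathbb C(S_0)$ in $\mathbb C(z)$ is $\mathbb C(\theta)$ for some reduced fraction $\theta=\theta_1/\theta_2$. For any such generator, $\theta_1-\lambda\theta_2$ is irreducible for all but finitely many $\lambda$. In particular, $S_0=F(\theta)$ with $F$ rational.

The field $\mathbb C(\theta)$ is preserved by $*$, so $\theta^*$ is a Möbius function of $\theta$. The infinitely many values of $\theta$ on $\mathbb T^2$ are thus fixed by an anti-Möbius map, and so they lie on a circle of the sphere. After a Möbius change of generator, $|\theta|=1$ on $\mathbb T^2$ wherever $\theta$ is defined.

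For all but finitely many $\tau$, the irreducible factors of $d_0+\tau n_0$ are the polynomials $\theta_1-\lambda\theta_2$ with $F(\lambda)=-1/\tau$. Consequently some $\theta_1-\lambda\theta_2$ is stable. If $|\lambda|=1$, then $(\theta+\lambda)/(\theta-\lambda)$ would be holomorphic near $\overline{\mathbb D}^2$ and purely imaginary on $\mathbb T^2$, hence constant. Therefore $|\lambda|\ne1$, and $(1-\bar\lambda\theta)/(\theta-\lambda)$ is an all-pass function that generates $\mathbb C(\theta)$. ∎

## V. Conclusion

For stable linear FM-II models with nonsingular state matrices and a nonzero measured signal, the optimal linear quarter-plane filter has been shown to need infinite order at all but countably many noise levels. This holds for every plant order and all asynchronous delays, under additive noise or bit flips. The order required for a given accuracy has been determined up to a constant factor at high noise levels, and up to a factor $(\log\log(1/\varepsilon))^2$ at almost all levels. Without nonsingularity, the exceptions have been classified for scalar signals with nonseparable denominators.

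Several questions are not settled here. They include whether the exceptional set is always finite, the classification for separable denominators and for singular models with vector signals, and the extension to event-triggered transmission and nonlinear filters.

## References

[1] Y. Chen and W. Wang, "Event-triggered resilient filtering for 2-D systems with asynchronous-delay: Handling binary encoding decoding with probabilistic bit flips," arXiv:2404.16408, 2024.

[2] E. Fornasini and G. Marchesini, "Doubly-indexed dynamical systems: State-space models and structural properties," *Math. Systems Theory*, vol. 12, 1978.

[3] J. Liang, F. Wang, Z. Wang, and X. Liu, "Robust Kalman filtering for two-dimensional systems with multiplicative noises and measurement degradations: The finite-horizon case," *Automatica*, vol. 96, 2018.

[4] A. Habibi, "Two-dimensional Bayesian estimate of images," *Proc. IEEE*, vol. 60, 1972.[5] M. G. Strintzis, "Comments on 'Two-dimensional Bayesian estimate of images'," *Proc. IEEE*, vol. 64, 1976.

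[6] P. E. Barry, R. Gran, and C. R. Waters, "Two-dimensional filtering: A state space approach," in *Proc. IEEE Conf. Decision and Control*, 1976.

[7] J. W. Woods and C. H. Radewan, "Kalman filtering in two dimensions," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[8] E. Wong, "Recursive causal linear filtering for two-dimensional random fields," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[9] N. Agram, B. Øksendal, F. Proske, and O. Tymoshenko, "A Kalman filter for linear systems driven by time-space Brownian sheet," arXiv:2407.06386, 2024.

[10] H. Helson and D. Lowdenslager, "Prediction theory and Fourier series in several variables," *Acta Math.*, vol. 99, 1958.

[11] M. P. Ekstrom and J. W. Woods, "Two-dimensional spectral factorization with applications in recursive digital filtering," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 24, 1976.

[12] J. S. Geronimo and H. J. Woerdeman, "Positive extensions, Fejér–Riesz factorization and autoregressive filters in two variables," *Ann. of Math.*, vol. 160, 2004.

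[13] G. Fayolle, R. Iasnogorodski, and V. Malyshev, *Random Walks in the Quarter Plane*, 2nd ed. Springer, 2017.

[14] I. Kurkova and K. Raschel, "On the functions counting walks with small steps in the quarter plane," *Publ. Math. IHÉS*, vol. 116, 2012.

[15] T. Dreyfus, C. Hardouin, J. Roques, and M. F. Singer, "On the nature of the generating series of walks in the quarter plane," *Invent. Math.*, vol. 213, 2018.

[16] A. Bostan, M. Bousquet-Mélou, and S. Melczer, "Counting walks with large steps in an orthant," *J. Eur. Math. Soc.*, vol. 23, 2021.

[17] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

[18] S. Gao, "Absolute irreducibility of polynomials via Newton polytopes," *J. Algebra*, vol. 237, 2001.

[19] M. D. Fried and M. Jarden, *Field Arithmetic*, 3rd ed. Springer, 2008.

[20] A. A. Gonchar, "A local condition of single-valuedness of analytic functions," *Math. USSR-Sb.*, vol. 18, 1972.

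[21] N. A. Pendergrass, S. K. Mitra, and E. I. Jury, "Spectral transformations for two-dimensional digital filters," *IEEE Trans. Circuits Syst.*, vol. 23, 1976.

[22] A. Schinzel, *Polynomials with Special Regard to Reducibility*. Cambridge Univ. Press, 2000.

[23] A. Bodin, "Reducibility of rational functions in several variables," *Israel J. Math.*, vol. 164, 2008.
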